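# Universal Halting Times for the Conjugate Gradient and MINRES Algorithms under Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be any deterministic $N\times N$ matrix with $\|A\|\le 1$ whose singular value distribution converges as $N\to\infty$, and let $Y=A+\sigma X$ be a Gaussian perturbation of fixed size. We find the limit law of the halting time, divided by $N$, of the conjugate gradient algorithm for $YY^*x=b$. The arithmetic is exact, $b$ is uniform on the sphere, and the error is measured in the energy norm. Up to an explicit noise threshold the limit is zero. Above it, the whole convergence history tends to an exponential functional of Brownian motion, into which $A$ and $\sigma$ enter only through a deterministic change of time. We prove the corresponding theorem for MINRES, at tolerances of order $N^{-1/2}$, when a Hermitian $A$ is perturbed by GOE or GUE noise. Both results follow from a deterministic theorem that converts local eigenvalue statistics into residuals after order $N$ iterations.

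## 1 Introduction

There are two established ways to describe the typical cost of a numerical algorithm. Smoothed analysis [23, 26] adds noise to an arbitrary input and bounds the expected cost. The universality program [8] takes a fully random input and asks for the law of the halting time, which is observed to be insensitive to the ensemble. Menon and Trogdon [18] set out to connect these approaches for the conjugate gradient algorithm. They bounded moments of the halting time under positive definite Wishart perturbations. Their experiments showed a dependence on the deterministic matrix that the bounds do not capture, and they left indefinite perturbations open.

This paper shows that universality of the halting time survives an arbitrary deterministic part. We treat one positive definite model and one indefinite model. In each, the halting time has a universal law once iterations are counted with the right deterministic clock. We first recall the algorithms and the earlier work, and then state the results.

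### 1.1 The algorithms

Let $M$ be Hermitian and invertible. Both algorithms start from $x_0=0$, choose $x_k\in\operatorname{span}\{b,\dots,M^{k-1}b\}$, and have residual $r_k=b-Mx_k$. For $M>0$, the conjugate gradient algorithm (CG) minimizes $\|r_k\|_{w^{-1}}^2=r_k^*M^{-1}r_k$, the squared energy norm of the error. MINRES [19] minimizes $\|r_k\|_{\ell^2}$ and does not require definiteness. The halting times are

$$
\tau^{\rm CG}_\epsilon=\min\{k:\|r_k\|_{w^{-1}}\le\epsilon\|r_0\|_{w^{-1}}\},\qquad
\tau^{\rm MR}_\epsilon=\min\{k:\|r_k\|_{\ell^2}\le\epsilon\|r_0\|_{\ell^2}\}.
$$

Up to a shift by one, the first is the weighted halting time of [18]. We work in exact arithmetic, so both are at most $N$.

### 1.2 Smoothed analysis and universality

The smoothed analyses of CG in [5, 7, 18] give upper bounds on the iteration count. In the other direction, no oblivious perturbation removes the need for order $N$ matrix–vector products to reach a small forward error [10].

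Limit theorems are known for short runs. Deift and Trogdon [9] showed that the halting time for well-conditioned Wishart matrices is almost deterministic. Paquette and Trogdon [20] gave exact formulas for Wishart matrices and proved universality for a fixed number of steps. Ding and Trogdon [11] reached $N^{1/6-c}$ steps. They point out that order $N$ steps require new tools, and they leave the smoothed setting for future work.

At order $N$ steps, Beckermann and Kuijlaars [3, 14] used potential theory to estimate $N^{-1}\log\|r_k\|$. When the limiting eigenvalue density is positive at the origin, this rate is zero during a positive fraction of the run. We show that the algorithm halts inside that period at the tolerances considered here, and we determine the residual itself there.

### 1.3 The main result

Fix $\sigma>0$. All matrices and vectors are real ($\beta=1$) or complex ($\beta=2$). Let $X$ be $N^{-1/2}$ times an $N\times N$ matrix of independent standard Gaussians, and let $W=(X+X^*)/\sqrt2$. Let $b$ be uniform on the unit sphere and independent of $X$. Let $A=A_N$ be deterministic with $\|A\|\le1$. Singular values are ordered as $s_1\le s_2\le\cdots$.

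- In the **definite model**, $Y=A+\sigma X$ and $M=YY^*$. We assume that the empirical distribution of the $2N$ numbers $\pm s_i(A)$ converges to a measure $\nu$.
- In the **indefinite model**, $A$ is Hermitian and $M=A+\sigma W$. We assume that the empirical eigenvalue distribution of $A$ converges to a measure $\nu$.

Every sequence $A_N$ satisfies the convergence assumption along a subsequence. No regularity of $\nu$ is required, and outliers are allowed.

Let $\mu$ be the free convolution of $\nu$ with the semicircle law of variance $\sigma^2$. By [4], it has a continuous density $\rho$ with compact support. Put $\rho_0=\rho(0)$. When $\nu$ is symmetric, the formula for $\rho$ in [4] shows that $\rho_0>0$ exactly when

$$
\sigma^2\int x^{-2}\,d\nu(x)>1. \tag{1.1}
$$

The integral may be infinite.

For $0<t<1$, let $\mu_t$ minimize the logarithmic energy among measures of mass $t$ that lie between $0$ and $\mu$. By [12, 21], $\mu_t$ is characterized among these measures by the existence of a constant $c_t$ such that

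$$
G_t(z):=\int\log|z-u|\,d\mu_t(u)-c_t\ge0\ \text{ on }\mathbb C,\qquad G_t=0\ \text{ on }\operatorname{supp}(\mu-\mu_t). \tag{1.2}
$$

Set $\mu_0=0$ and $G_0=0$. When $\rho_0>0$, define

$$
\theta(t)=\frac1{\pi^2\rho_0}\int_{\mathbb R}\frac{G_t(x)}{x^2}\,dx,\qquad
t_*=\sup\{t<1:\theta(t)<1\},\qquad \phi(t)=-2\log(1-\theta(t)).
$$

Lemma 2.1 shows that $t_*>0$ and that the *clock* $\phi$ is an increasing homeomorphism from $[0,t_*)$ onto $[0,\infty)$.

Finally, for a standard Brownian motion $B$, put

$$
\mathcal E(s)=\frac{\int_s^\infty e^{2B(u)/\sqrt\beta-u}\,du}{\int_0^\infty e^{2B(u)/\sqrt\beta-u}\,du},\qquad
\mathcal F(s)=\frac{2}{\int_0^s e^{\sqrt{2/\beta}\,B(u)+(1/\beta-1/2)u}\,du}.
$$

Both processes are continuous and strictly decreasing, $\mathcal E$ from $1$ to $0$ and $\mathcal F$ from $\infty$ to $0$. Their laws depend only on $\beta$. Below, $\Rightarrow$ denotes convergence in law as $N\to\infty$. For processes, it refers to locally uniform convergence on $(0,t_*)$.

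**Theorem 1.1.** *Apply CG to the definite model, and fix $0<\epsilon<1$.*

1. *If (1.1) fails, then $\tau^{\rm CG}_\epsilon/N\to0$ in probability.*
2. *If (1.1) holds, then*
$$
\frac{\|r_{\lfloor tN\rfloor}\|^2_{w^{-1}}}{\|r_0\|^2_{w^{-1}}}\Rightarrow\mathcal E(\phi(t)),\qquad
\frac{\tau^{\rm CG}_\epsilon}{N}\Rightarrow\phi^{-1}\big(\mathcal E^{-1}(\epsilon^2)\big).
$$

**Theorem 1.2.** *Apply MINRES to the indefinite model, and fix $\epsilon>0$.*

1. *If $\rho_0=0$, then $\tau^{\rm MR}_{\epsilon/\sqrt N}/N\to0$ in probability.*
2. *If $\rho_0>0$, then*
$$
N\|r_{\lfloor tN\rfloor}\|^2_{\ell^2}\Rightarrow\mathcal F(\phi(t)),\qquad
\frac{\tau^{\rm MR}_{\epsilon/\sqrt N}}{N}\Rightarrow\phi^{-1}\big(\mathcal F^{-1}(\epsilon^2)\big).
$$

Since every $A$ is covered, we also obtain the exact leading term of the smoothed complexity.

**Corollary 1.3.** *In the definite model, for fixed $\sigma>0$, $0<\epsilon<1$ and $j>0$,*
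$$
\lim_{N\to\infty}\ \sup_{\|A\|\le1}\mathbb E\big[(\tau^{\rm CG}_\epsilon/N)^j\big]
=\max_\nu\ \mathbb E\big[\phi^{-1}(\mathcal E^{-1}(\epsilon^2))^j\big]\in(0,1).
$$
*The maximum is over symmetric probability measures on $[-1,1]$ satisfying (1.1), and $\phi$ is the clock of $\nu$.*

**Remark 1.4.** The measure $\mu_t$ describes the Ritz values after $tN$ steps [14]. The proof of Lemma 2.1 shows that $\theta(t)$ is the ratio of the densities of $\mu_t$ and $\mu$ at the origin. For $A=0$ and $\sigma=1$, (1.2) is satisfied when $\mu-\mu_t$ has density $(2\pi)^{-1}\sqrt{(4(1-t)-x^2)_+}$. In that case

$$
\theta(t)=1-\sqrt{1-t},\qquad \phi(t)=-\log(1-t). \tag{1.3}
$$

**Remark 1.5.** The definite model perturbs a factor of the matrix, as in [5]. It differs from the additive Wishart model of [18] when $A\ne0$. We do not treat vanishing $\sigma$, a worst-case $b$, rounding errors, or the $\ell^2$ residual of CG.

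## 2 Estimating the halting time

### 2.1 Outline of the proof

In the indefinite model put $H=M$ and $n=N$. In the definite model put
$$
H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad n=2N.
$$
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H$. When $\rho_0>0$, rescale them as $x_i=n\rho_0\lambda_i$, so that they have unit density near the origin.

Write $b=g/\|g\|$ with $g$ standard Gaussian. The squared moduli $\gamma_i$ of the coordinates of $g$ in an eigenbasis of $M$ are independent $\chi^2_\beta/\beta$ variables, independent of $M$. In the indefinite model, give $x_i$ the weight $\omega_i=\gamma_i$. In the definite model, give both points $\pm x_i$ arising from one singular value the weight $\gamma_i/x_i^2$. Define

$$
\mathcal C_k=\min\Big\{\sum_i\omega_i|p(\lambda_i)|^2:\ \deg p\le k,\ p(0)=1\Big\}.
$$

In the definite model, replacing $p$ by its even part does not increase the sum. The minimizing properties of the algorithms therefore give

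$$
\frac{\|r_k\|_{w^{-1}}^2}{\|r_0\|_{w^{-1}}^2}=\frac{\mathcal C_{2k}}{\mathcal C_0}\quad\text{(CG)},\qquad
\|g\|^2\|r_k\|^2_{\ell^2}=\mathcal C_k\quad\text{(MINRES)}. \tag{2.1}
$$

Let $\mathcal S_\vartheta$ be the space of Schwartz functions with Fourier transform supported in $[-\pi\vartheta,\pi\vartheta]$. For a measure $\Xi$ of polynomial growth, define the nonincreasing function

$$
\Lambda_\Xi(\vartheta)=\inf\Big\{\int|f|^2d\Xi:\ f\in\mathcal S_\vartheta,\ f(0)=1\Big\}.
$$

We show that $\mathcal C_{\lfloor tn\rfloor}$ tends to $\Lambda_\Xi(\theta(t))$, where $\Xi$ is the limit of $\Xi_n=\sum_i\omega_i\delta_{x_i}$. This separates the two scales of the problem. The global spectrum determines $\theta$, and the eigenvalues nearest the origin determine $\Xi$. In Section 3 we show that the law of $\Xi$ does not depend on $A$ or $\sigma$, and we compute the law of $\Lambda_\Xi$ from the case $A=0$.

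The quantity $\mathcal C_k$ is a Christoffel function. For a fixed measure its asymptotics are classical [17], and passing to entire functions of exponential type is an idea used by Lubinsky [16]. Here the degree is comparable to the number of atoms, so individual atoms remain visible in the limit.

### 2.2 The clock

In the rest of this section, $\mu$ is any compactly supported probability measure with a continuous density. We write $z=x+iy$.

**Lemma 2.1.** *If $\rho_0=0$, then $G_t(0)>0$ for $0<t<1$. If $\rho_0>0$, then $t_*>0$ and $\theta$ is an increasing homeomorphism from $[0,t_*)$ onto $[0,1)$. In that case, for $t<t_*$,*
$$
G_t(z)=(\pi\rho_0\theta(t)+o(1))|y|,\qquad z\to0. \tag{2.2}
$$

*Proof.* Put $S_t=\operatorname{supp}(\mu-\mu_t)$. All potentials below are continuous, because their measures have bounded densities.

We start with a comparison principle. Suppose that $\tilde G=\int\log|z-u|\,d\tilde\mu(u)-c$ is nonnegative, where $0\le\tilde\mu\le\mu$ has mass at least $t$. Then $G_t-\tilde G$ is subharmonic off $S_t$, bounded above, and nonpositive on $S_t$. Hence $G_t\le\tilde G$. It follows that $G_t(z)$ is nondecreasing and convex in $t$.

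We also use the formulas
$$
G_t(z)=\frac y\pi\int\frac{G_t(u)}{|u-z|^2}\,du\quad(y>0), \tag{2.3}
$$
$$
G_t(iy)-G_t(0)=\int\log|1-iy/u|\,d\mu_t(u)\le\int\log|1-iy/u|\,d\mu(u)=(\pi\rho_0+o(1))y. \tag{2.4}
$$
For $t>0$, (2.3) gives $G_t(iy)\ge cy$ for $0<y\le1$. If $\rho_0=0$, then (2.4) forces $G_t(0)>0$.

Now let $\rho_0>0$. Then $\theta$ is convex with values in $[0,\infty]$, and it vanishes only at $0$. Suppose that $\theta(t)<1$, and put $a=\pi\rho_0\theta(t)$. By (2.3) and dominated convergence, $G_t(rz)/r\to ay$ locally uniformly in the upper half-plane as $r\downarrow0$. Since $G_t$ increases with $|y|$, it follows that $G_t(z)\le a|y|+o(|z|)$.

Choose $a'\in(a,\pi\rho_0)$ and a small $r>0$. For real $|x_0|\le r$, consider on the disc $|z-x_0|\le r$ the function
$$
\Psi(z)=a'|y|+\frac{a'-a}{2r}\operatorname{Re}(z-x_0)^2 .
$$
On the boundary circle, $\Psi\ge a|y|+(a'-a)r/2\ge G_t$. On $S_t$, we have $\Psi\ge0=G_t$. Off $S_t$, the Laplacian of $G_t-\Psi$ is the positive measure $2(\pi\rho(x)-a')\,dx$ on the real axis. The maximum principle gives $G_t(x_0)\le\Psi(x_0)=0$.

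Thus $G_t$ vanishes on $[-r,r]$. Schwarz reflection gives (2.2), and shows that $\mu_t$ has a continuous density near $0$ with value $\rho_0\theta(t)$ there.

In particular, $\mu-\mu_t\ge\kappa\,dx$ on $[-r,r]$ for small $\kappa,r>0$. The function $\int_{-r}^r\log|1-z/u|\,du$ is nonnegative, and it is $O(x^2)$ on the real axis near $0$. Add $\kappa$ times this function to $G_t$ and use the comparison principle. This gives $\theta(t+2\kappa r)<\infty$. By convexity, $\theta$ is therefore continuous at every $t$ with $\theta(t)<1$, including $t=0$. Hence $t_*>0$, and $\theta$ is continuous and strictly increasing on $[0,t_*)$.

It remains to show that $\theta(t_*-)=1$. If $t_*<1$, then $\theta(t_*)=\theta(t_*-)$ by monotone convergence. A value below $1$ would contradict the continuity just proved. If $t_*=1$, let $t\uparrow1$ in
$$
\int\log|1-iy/u|\,d\mu_t(u)=G_t(iy)\le\pi\rho_0\theta(t)y .
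$$
The last equality in (2.4) then gives $\theta(1-)\ge1$. ∎

### 2.3 A general sufficient condition

The following condition concerns a deterministic sequence of points $\lambda_i$ and weights $\omega_i$. Parts (b)–(d) presuppose $\rho_0>0$.

**Condition 2.2.** *There is a constant $C$ such that the following hold, the inequalities for all large $n$.*

*(a) We have $n^{-1}\sum_i\delta_{\lambda_i}\to\mu$ and $|\lambda_i|\le C$. The points $0,\lambda_1,\dots,\lambda_n$ are at mutual distance at least $n^{-C}$. Each interval of length $n^{-1/4}$ contains at most $Cn^{3/4}$ of them.*

*(b) For some $R\ge2$ and all $i\ne j$,*
$$
|x_i-x_j|\ge(R+|x_i|)^{-C},\qquad (R+|x_i|)^{-C}\le\omega_i\le(R+|x_i|)^{C}.
$$

*(c) For each $\vartheta\in(0,1)$ there are $\delta,R>0$ such that*
$$
\#\{i:|x_i-x|\le r\}\ge2\vartheta r\quad\text{whenever}\quad|x|\le\delta n,\quad(R+|x|)^{1/5}\le r\le\delta n.
$$

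*(d) The measures $\Xi_n$ converge vaguely to a measure $\Xi$.*

Parts (b) and (c) remain true when $R$ is increased. The next lemma is a standard discretization (compare [12, 21]).

**Lemma 2.3.** *Assume (a), and let $0<t<1$. There are sets $Z\subset\{\lambda_i\}$ with $|Z|=tn+o(n)$ such that $P(z)=e^{-nc_t}\prod_{\lambda\in Z}(z-\lambda)$ satisfies*
$$
\frac{|P(z)|}{\operatorname{dist}(z,Z)}=e^{nG_t(z)+o(n)},\qquad \max_i|P(\lambda_i)|\le e^{o(n)}. \tag{2.5}
$$
*The first estimate is uniform on compact sets. At $z\in Z$, its left side means $|P'(z)|$.*

*Proof.* Since $\mu_t\le\mu$, we can select points from the intervals of a slowly refining partition so that $n^{-1}\sum_{\lambda\in Z}\delta_\lambda\to\mu_t$. For each $\kappa>0$, the closed set $\{G_t\ge\kappa\}$ is null for $\mu-\mu_t$. It therefore contains only $o(n)$ unselected points. Add these to $Z$, letting $\kappa\to0$ slowly. The second estimate then follows from the first.

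For the first estimate, omit the point of $Z$ nearest to $z$, and replace $\log|z-\lambda|$ by $\log\max(|z-\lambda|,r)$. For fixed $r$, the normalized sums converge locally uniformly in $z$. The replacement changes the integral against $\mu_t$ by $O(r)$. By (a), it changes the normalized sum by at most a constant times
$$
\int_{n^{-C}/2}^r\max(u,n^{-1/4})\,\frac{du}u\le r+o(1).
$$
Let $r\downarrow0$. ∎

**Theorem 2.4.** *Assume $\rho_0>0$ and Condition 2.2. If $k/n\to t\in(0,t_*)$, then*
$$
\Lambda_\Xi(\theta(t)+)\le\liminf\mathcal C_k\le\limsup\mathcal C_k\le\Lambda_\Xi(\theta(t)-).
$$

*Proof.* **(1) The upper bound.** Fix $\vartheta<\theta(t)$ and $f\in\mathcal S_\vartheta$ with $f(0)=1$. Choose $t'<t$ with $\theta(t')>\vartheta$, and take $Z$ and $P$ from Lemma 2.3 for $t'$. By (2.2), there is $\delta>0$ such that
$$
G_{t'}(z)\ge\pi\rho_0\vartheta|y|+2y^2,\qquad|z|\le2\delta .
$$
Choose a circle $\Gamma$ about $0$, with radius in $[\delta,2\delta]$, at distance at least $\delta/(4n)$ from every $\lambda_i$.

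Put $F(z)=f(n\rho_0z)e^{-nz^2}$. We have $|f(z)|\le C_fe^{\pi\vartheta|y|}$ and $-\operatorname{Re}z^2=2y^2-|z|^2$. Hence (2.5) gives $|F/P|\le e^{-n\delta^2+o(n)}$ on $\Gamma$.

Let $p$ be the polynomial of degree less than $|Z|$ that equals $F$ at the points of $Z$ inside $\Gamma$ and vanishes at the other points of $Z$. Its degree is at most $k$ for large $n$. By the residue theorem,
$$
p(z)=F(z)\mathbf 1_{\{z\text{ inside }\Gamma\}}-\frac{P(z)}{2\pi i}\oint_\Gamma\frac{F(\zeta)\,d\zeta}{P(\zeta)(\zeta-z)} .
$$
By (2.5) and $G_{t'}(0)=0$, the last term is exponentially small at $0$ and at every $\lambda_i$. The total weight is polynomial in $n$, so
$$
\mathcal C_k\le(1+o(1))\int|f|^2d\Xi_n+o(1).
$$
By (b), the measures $\Xi_n$ have uniformly polynomial growth. By (d), the right side therefore tends to $\int|f|^2d\Xi$. Take the infimum over $f$ and $\vartheta$.

**(2) A bound on the minimizer away from the origin.** Fix $\theta(t)<\vartheta<\vartheta_1<1$, and choose $t'>t$ with $\theta(t')<\vartheta$. Let $p$ attain $\mathcal C_k$. By step (1), $\mathcal C_k$ is bounded, so (b) gives
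$$
|p(\lambda_i)|\le C'(R+|x_i|)^{C}. \tag{2.6}
$$
The set $Z$ for $t'$ has more than $k$ points. Lagrange interpolation on $Z$, together with (2.5) and $G_{t'}\ge0$, gives $|p(z)|\le e^{nG_{t'}(z)+o(n)}$ on compact sets.

Choose $\delta$ so small that $G_{t'}(z)+2y^2\le\pi\rho_0\vartheta|y|$ for $|z|\le\delta$. Put $T=\delta\rho_0n$, and decrease $\delta$ if necessary so that (c) applies with $\vartheta_1$ for $|x|,r\le T$. Define $f_n(n\rho_0z)=p(z)e^{-nz^2}$. For large $n$,
$$
|f_n(z)|\le e^{\pi\vartheta|y|},\qquad T/2\le|z|\le T. \tag{2.7}
$$

**(3) A bound on all scales.** Let $h(z)=\operatorname{Re}\sqrt{R+|y|+ix}$. This function is harmonic in each open half-plane. It has Lipschitz constant at most $R^{-1/2}$, and $h(z)\ge\frac12(R+|x|)^{1/2}$. Put
$$
K=\max_{x\in[-T,T]}|f_n(x)|e^{-h(x)}.
$$
By (2.7) and the maximum principle in the two half-discs,
$$
|f_n(z)|\le\max(1,K)\,e^{\pi\vartheta|y|+h(z)},\qquad|z|\le T. \tag{2.8}
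$$
We claim that $K\le1$ if $R$ is a sufficiently large constant and $n$ is large. The argument uses Jensen's formula, in the manner of Beurling's sampling theorem.

Suppose that $K>1$, with the maximum attained at $a$. Then $|a|<T/2$ by (2.7). Put $\ell=(R+|a|)^{1/4}$. By (c), the $\lceil2\vartheta_1\ell\rceil$ points $x_i$ nearest to $a$ lie within distance $\ell$ of it. Let $Q$ be the Lagrange interpolant of $f_n$ at these points. By (b) and (2.6),
$$
|Q(z)|\le e^{C''\ell\log\ell},\qquad|z-a|\le\ell,
$$
where $C''$ does not grow with $R$. On the other hand, $|f_n(a)|>e^{h(a)}\ge e^{\ell^2/2}$. So $|Q|\le|f_n(a)|/4$ on this disc when $R$ is large.

By (2.8), on the boundary of the disc,
$$
|f_n-Q|\le2|f_n(a)|\,e^{\pi\vartheta|y|+\ell R^{-1/2}}.
$$
The mean of $\pi|y|$ over this circle is $2\ell$. By (c), the function $f_n-Q$ has at least $2\vartheta_1r$ zeros within distance $r$ of $a$, for $\ell^{4/5}\le r\le\ell$. Jensen's formula gives
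$$
\log\tfrac34\le\log\frac{|f_n(a)-Q(a)|}{|f_n(a)|}\le\log2+2\vartheta\ell+\ell R^{-1/2}-2\vartheta_1(\ell-\ell^{4/5}).
$$
Since $\vartheta_1>\vartheta$ and $\ell\ge R^{1/4}$, this is impossible for large $R$. The claim follows.

**(4) The lower bound.** Pass to a subsequence along which $\mathcal C_k$ tends to its lower limit. By (2.8), a further subsequence of $f_n$ converges locally uniformly to an entire function $f$ with
$$
f(0)=1,\qquad|f(z)|\le e^{\pi\vartheta|y|+h(z)}.
$$
Since $|f_n(x_i)|\le|p(\lambda_i)|$, part (d) gives $\int|f|^2d\Xi\le\liminf\mathcal C_k$.

Now use Ingham's multiplier
$$
\psi(z)=\prod_{j\ge1}\frac{\sin(j^{-3/2}z)}{j^{-3/2}z}.
$$
It has exponential type less than $\pi$, and $\psi(0)=1$. On the real axis, $|\psi(x)|\le\min(1,Ce^{-c|x|^{2/3}})$. By the Paley–Wiener theorem, $f(z)\psi(\kappa z)\in\mathcal S_{\vartheta+\kappa}$ for every $\kappa>0$. Hence $\Lambda_\Xi(\vartheta+\kappa)\le\liminf\mathcal C_k$. Let $\kappa\downarrow0$ and $\vartheta\downarrow\theta(t)$. ∎

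## 3 Gaussian perturbations

We now verify Condition 2.2 for both models. Constants may depend on $\nu$, on $\sigma$, and on accuracy parameters that have been fixed. We say that a statement holds *for tight $R$* if
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\mathbb P(\text{the statement holds with }R)=1.
$$

### 3.1 Resolvent estimates

Let $\mathfrak m_v$ be the Stieltjes transform, with kernel $(x-z)^{-1}$, of the free convolution of $\nu$ with the semicircle law of variance $v$. We use the following facts from [4], which hold for any initial measure and any $v>0$. The function $\mathfrak m_v$ extends continuously to the real axis, and $|\mathfrak m_v|\le v^{-1/2}$. For each $z\in\mathbb C_+$ there is a unique $w\in\mathbb C_+$ with $z=w-v\mathfrak m_0(w)$, and then $\mathfrak m_v(z)=\mathfrak m_0(w)$.

Put $m_*=\mathfrak m_{\sigma^2}(0)$, so that $\operatorname{Im}m_*=\pi\rho_0$. If $\rho_0>0$, then $\sigma^2m_*\in\mathbb C_+$ is a zero of $w-\sigma^2\mathfrak m_0(w)$. Hurwitz's theorem gives
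$$
\mathfrak m_v(z)\to m_*\quad\text{as }(v,z)\to(\sigma^2,0),\quad z\in\mathbb C_+ . \tag{3.1}
$$
Every Stieltjes transform $m$ also satisfies
$$
|m(z)-m(z')|\le C|m(z)|\frac{|z-z'|}{\operatorname{Im}z},\qquad|z-z'|\le\tfrac12\operatorname{Im}z. \tag{3.2}
$$

Write $m_H(z)=n^{-1}\operatorname{tr}(H-z)^{-1}$. Replace $\sigma X$ by a matrix Brownian motion that has the law of $\sqrt v\,X$ at time $v$. This defines a process $H_v$ with $H_{\sigma^2}=H$. Put $m_v=m_{H_v}$. The next lemma uses the random characteristics of von Soosten and Warzel [28].

**Lemma 3.1.** *Let $H_0$ be deterministic and $w\in\mathbb C_+$. Suppose that $z=w-vm_0(w)$ has imaginary part $\eta>0$. For $0<u\le n\eta^2/(4v)$,*
$$
\mathbb P\left(|m_v(z)-m_0(w)|>\frac{Cu}{n\eta}\Big(1+\frac{v|m_0(w)|}{\eta}\Big)\right)\le Ce^{-cu^2},
$$
*with absolute constants.*

*Proof.* Solve $\dot z_s=-m_s(z_s)$ with $z_0=w$. Stop at time $v$, or earlier if $\eta_s=\operatorname{Im}z_s$ reaches $\eta/2$. Put $\mathsf G=(H_s-z_s)^{-1}$. In both models,
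$$
dH\,\mathsf G\,dH=(m_s(z_s)I+\mathsf E)\,ds,\qquad\|\mathsf E\|_F\le\tfrac2n\|\mathsf G\|_F .
$$
Here $\mathsf E$ is the transposition term of the real case. In the definite model we have used that the two diagonal blocks of $\mathsf G$ have equal traces. Itô's formula gives
$$
d\,m_s(z_s)=-n^{-1}\operatorname{tr}(\mathsf G^2dH)+n^{-1}\operatorname{tr}(\mathsf G^2\mathsf E)\,ds .
$$
We have $\|\mathsf G\|\le1/\eta_s$ and $\|\mathsf G\|_F^2\,ds=-n\,d\eta_s/\eta_s$. Thus the total drift is at most $4/(n\eta)$, and the quadratic variation is at most $C/(n\eta)^2$.

Outside an event of probability $Ce^{-cu^2}$, it follows that $|m_s(z_s)-m_0(w)|\le u/(n\eta)$ until stopping. Then $z_s$ stays within $vu/(n\eta)\le\eta/4$ of $w-sm_0(w)$, whose imaginary part is at least $\eta$. So there is no early stop, and $|z_v-z|\le vu/(n\eta)$. Apply (3.2) at $z_v$. ∎

Part (c) of the condition requires a local law down to a bounded number of eigenvalues, so a loss of $n^\varepsilon$ or $\log n$ is not affordable. We avoid it by applying Lemma 3.1 one scale at a time.

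**Lemma 3.2.** *Suppose $\rho_0>0$. For each $\kappa>0$ there is $\delta>0$ such that, for tight $R$,*
$$
\Big|m_H\Big(\frac{x+iy}{n\rho_0}\Big)-m_*\Big|\le\kappa\quad\text{whenever}\quad|x|\le\delta n,\quad(R+|x|)^{1/6}\le y\le\delta n.
$$

*Proof.* Put $a=\operatorname{Im}m_*$, and assume $\kappa<a/2$. Lemma 3.1 and the weak continuity of free convolution give the global law: $m_v\to\mathfrak m_v$ in probability, locally uniformly in $\mathbb C_+$.

By (3.1), we can fix a small $v_0>0$ for which the following event $\Omega$ has probability tending to one:
$$
|m_{\sigma^2-v_0}(w)-m_*|\le\kappa/2\quad\text{for all }|w|\le(1+2|m_*|)v_0\text{ with }\operatorname{Im}w\ge av_0/2 .
$$

Fix $z$ with $|z|<v_0$, and suppose that $n\eta$ is large, where $\eta=\operatorname{Im}z$. Put $v_j=2^{-j}v_0$ for $j\le J$, where $J$ is the first index with $v_J\le\eta$. Put $v_{J+1}=0$. Let $D_j$ be the closed disc with center $z+v_jm_*$ and radius $av_j/2$. Write $m^{(j)}=m_{\sigma^2-v_j}$.

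Suppose that $|m^{(j)}-m_*|\le\kappa_j\le\kappa$ on $D_j$. On $\Omega$, this holds for $j=0$ with $\kappa_0=\kappa/2$. For each $w'\in D_{j+1}$, the map
$$
w\mapsto w'+(v_j-v_{j+1})m^{(j)}(w)
$$
sends $D_j$ into itself, so it has a fixed point $w\in D_j$. Also $\operatorname{Im}w'\ge cv_j$. Apply Lemma 3.1 conditionally on $H_{\sigma^2-v_j}$, with $u=(nv_j)^{1/2}$. It gives
$$
|m^{(j+1)}(w')-m^{(j)}(w)|\le C(nv_j)^{-1/2},
$$
except with probability $Ce^{-cnv_j}$.

Use this on a net of $D_{j+1}$ with mesh $v_j(nv_j)^{-1/2}$, and then use (3.2). Except with probability $Cnv_je^{-cnv_j}$, the inductive hypothesis holds with $\kappa_{j+1}=\kappa_j+C(nv_j)^{-1/2}$. Since $v_J>\eta/2$ and $D_{J+1}=\{z\}$, summing over $j$ gives
$$
\mathbb P\big(\Omega\cap\{|m_H(z)-m_*|>3\kappa/4\}\big)\le Ce^{-cn\eta}.
$$

Take a union bound over $z=(x+iy)/(n\rho_0)$ with integers $x$ and $y\ge\frac12(R+|x|)^{1/6}$, where $|z|<v_0$. The sum tends to zero as $R\to\infty$, uniformly in $n$. A final application of (3.2) fills in the other points. ∎

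### 3.2 Counting and separation bounds

**Lemma 3.3.** *In Condition 2.2(a), the convergence holds in probability and the bounds hold with probability tending to one. If $\rho_0>0$, then (b) holds for tight $R$, as does $\min_i|x_i|\ge R^{-C}$. In that case, for each $\vartheta\in(0,1)$ there is also $\delta>0$ such that, for tight $R$,*
$$
2\vartheta r\le\#\{i:|x_i-x|\le r\}\le2r/\vartheta \tag{3.3}
$$
*throughout the range in (c).*

*Proof.* **Counting.** The global law was noted above, and $\|H\|\le1+3\sigma$ with probability tending to one. Apply Lemma 3.1 with $v=\sigma^2$, $\eta=n^{-1/4}$ and $u=n^{1/4}$, on a grid of mesh $\eta$. It bounds $\operatorname{Im}m_H$ by a constant there, which gives the counting bound in (a).

For (3.3), put
$$
U_y(x)=\frac1\pi\sum_i\frac{y}{(x-x_i)^2+y^2}.
$$
By Lemma 3.2, we may assume $|U_y-1|\le\kappa$ in the region described there. Take $y=\kappa^3r$, which is admissible below if $R$ is large and $\delta$ is small.

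Integrate $U_y$ over the interval with center $x$ and radius $(1+\kappa)r$. Each point with $|x_i-x|\le r$ contributes at least $1-\kappa^2$. This gives the upper bound for small $\kappa$.

On the concentric interval of radius $(1-\kappa)r$, the points with $|x_i-x|>r$ contribute at most $2\kappa U_r(x)\le4\kappa$ to $U_y$. Integrating shows that at least $2r(1-\kappa)(1-5\kappa)$ points satisfy $|x_i-x|\le r$.

**Separation.** Label the eigenvalues at random, or the singular values in the definite model. Condition on all but one of them, and on all eigenvectors or singular vectors. By the Jacobian of the decomposition, the remaining one has density proportional to
$$
e^{-\beta n(\lambda-a)^2/(4\sigma^2)}\prod_l|\lambda-\lambda_l|^\beta,\qquad|a|\le1. \tag{3.4}
$$
In the definite model, $\lambda>0$, the $\lambda_l$ are the other singular values with both signs, and there is an extra factor $\lambda^{\beta-1}$.

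Markov's inequality for polynomials gives $\max_I|P|\le Cd^2|I|^{-1}\int_I|P|$ when $\deg P\le d$. On an interval $I$ of length $1/n$ in a bounded set, the Gaussian factor in (3.4) varies by a bounded factor. Conditionally on $\lambda\in I$, the density is therefore at most $Cn^3$. The conditional probability that $\lambda$ lies within $n^{-6}$ of $0$ or of some $\lambda_l$ is $O(n^{-2})$. A union bound proves the separation in (a).

For (b), use the rescaled variable. Take $I=[j,j+1]$ with $|j|\le\delta n/2$, and put $K=R+|j|$. In the definite model it suffices to take $j\ge0$. Consider the event
$$
\Big|\sum_l\frac1{x_l-j-iK}\Big|\le C_0, \tag{3.5}
$$
where the sum is over the conditioned points. For a suitable $C_0$, the event of Lemma 3.2 implies (3.5) for every $j$ and every omitted label.

Under (3.5), at most $2C_0K$ of the $x_l$ lie within distance $K$ of $j$. Moreover,
$$
\Big|\sum_{|x_l-j|>K}\frac1{x_l-x}\Big|\le C,\qquad x\in I .
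$$
Indeed, this sum differs from the sum in (3.5) by at most a constant times the imaginary part of the latter. So on $I$ the density (3.4) is, up to a bounded factor, the modulus of a polynomial of degree $O(K)$. Conditionally on lying in $I$, the remaining point thus has density at most $CK^2$. It is within $K^{-6}$ of $0$ or of some $x_l$ with probability at most $CK^{-3}$.

Under (3.5), at most $CK$ points lie in $I$. Summing over labels gives a failure probability of at most $CK^{-2}$, and summing over $j$ gives $O(1/R)$. For $|x_i|\ge\delta n/2$, the separation in (a) suffices.

Finally, the separation just proved leaves at most polynomially many points, in $R+|j|$, in each interval $[j,j+1]$. Since $\mathbb P(\gamma_i\notin[u^{-1},u])\le Cu^{-1/2}$, a union bound gives the weight bounds in (b) with a sufficiently large exponent. ∎

### 3.3 Local limits

**Lemma 3.4.** *If $\rho_0>0$, then $\sum_i\delta_{x_i}$ converges in law to a point process that depends only on $\beta$ and on which of the two models is used.*

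*Proof.* **The indefinite model.** We use the following case of fixed energy universality [15, Theorem 2.2]; for $\beta=2$, see also [24]. Suppose that $V$ is deterministic and Hermitian with bounded norm, and that
$$
c\le\operatorname{Im}m_V(E+i\eta)\le C\quad\text{for }|E|\le N^{-1/8},\quad N^{-3/4}\le\eta\le10.
$$
Let $\rho_V$ be the density at $0$ of the free convolution of its eigenvalue distribution with the semicircle law of variance $N^{-1/2}$. Multiply the eigenvalues of $V+N^{-1/4}W$ by $N\rho_V$. Then their correlation functions converge weakly to those of the sine process of class $\beta$. These correlation functions determine that process, so the point processes converge in law.

Apply this conditionally on $V=H_{\sigma^2-N^{-1/2}}$. After multiplication by $1+o(1)$, this matrix has noise level $\sigma$ and the same limit $\nu$. Lemma 3.2, whose proof does not use the bound on $\|A\|$, therefore verifies the hypothesis with probability tending to one. It also gives $\rho_V\to\rho_0$ in probability, by the fixed point argument in its proof.

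**The definite model.** Results of this kind have been proved using Dyson Brownian motion [6]. We give a direct proof from two known facts.

- For each $m$, the vector $(Ns_1(X),\dots,Ns_m(X))$ converges in law to the first $m$ points of a locally finite point process [22].
- If two deterministic square matrices of the same size satisfy $s_i(D)\le s_i(D')$ for all $i$, then their Gaussian perturbations of equal variance can be coupled so that the same inequalities hold. This is Śniady's theorem [25]. The real case is due to [2]; see [1, Theorem 1.15]. Repeated singular values are covered by continuity.

Consider two instances $Y,\tilde Y$ of the model with $\rho_0>\tilde\rho_0>0$. We claim that, for fixed $\kappa,y_1,\dots,y_m>0$,
$$
\mathbb P\big(Ns_i(\tilde Y)\le y_i,\ i\le m\big)\le\mathbb P\big(Ns_i(Y)\le(1+\kappa)y_i,\ i\le m\big)+o(1). \tag{3.6}
$$
The matrix $cX$ has density $1/(\pi c)$ at the origin. Applying (3.6) in both directions, with $c$ on either side of $1/(\pi\rho_0)$, will therefore prove the lemma.

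Write $Y=Y'+uX$ with independent summands, where $Y'$ has noise variance $\sigma^2-u^2$. Split $\tilde Y$ in the same way. Fix $c_1\in(\tilde\rho_0/\rho_0,1)$. There is $\delta>0$ such that the following holds for every sufficiently small fixed $u$, with $q=\lfloor\delta N\rfloor$ and with probability tending to one:
$$
s_i(Y')\le c_1s_i(\tilde Y')\le Ci/N\quad(N^{1/4}\le i\le q),\qquad s_q(Y'),\,s_q(\tilde Y')\ge c\delta .
$$
Near the origin this follows from (3.3), applied to $Y'$ and $\tilde Y'$. On the rest of the range it follows from the global law. By (3.1), $\delta$ and $c$ can be chosen independently of $u$.

Condition on $Y'$ and $\tilde Y'$. By invariance of the noise, we may take them to be diagonal with increasing nonnegative entries. Replace the entries of $Y'$ with index less than $N^{1/4}$ by zero. This change has Frobenius norm $O(N^{-5/8})$, while the entries of $uX$ have variance $u^2/N$. It therefore changes the law of $Y$ by $o(1)$ in total variation.

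Partition after the first $q$ coordinates:
$$
Y=\begin{pmatrix}D+uX_{11}&uX_{12}\\uX_{21}&Y_{22}\end{pmatrix}
=\begin{pmatrix}I&uX_{12}Y_{22}^{-1}\\0&I\end{pmatrix}
\begin{pmatrix}S&0\\0&Y_{22}\end{pmatrix}
\begin{pmatrix}I&0\\K&I\end{pmatrix}.
$$
Here $K=uY_{22}^{-1}X_{21}$ and $S=D+u(X_{11}-X_{12}K)$. With probability tending to one, $s_1(Y_{22})\ge c\delta/2$ and both triangular factors are $I+O(u/\delta)$.

Conditionally on $X_{21}$ and $X_{22}$, we have $X_{11}-X_{12}K=X''\Sigma$. Here $\Sigma=(I+K^*K)^{1/2}$, and $X''$ is a $q\times q$ Gaussian matrix with entries of variance $1/N$. Up to factors $1+O(u/\delta)$, the singular values of $Y$ are thus those of
$$
(D\Sigma^{-1}+uX'')\oplus Y_{22}.
$$
The second block has no singular values of order $1/N$. The same reduction applies to $\tilde Y$. For small $u$ and all $i\le q$,
$$
s_i(D\Sigma^{-1})\le c_1s_i(\tilde D)\le s_i(\tilde D\tilde\Sigma^{-1}).
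$$
Śniady's theorem, applied conditionally, now gives (3.6) when $u$ is small enough. ∎

### 3.4 The case $A=0$

**Lemma 3.5.** *The process limits in Theorems 1.1 and 1.2 hold for $A=0$, with $\phi$ given by (1.3).*

The Brownian motions below are the ones underlying the hard edge operator [22] and the Brownian carousel [27]. The finite $N$ formula for CG appears in [20].

*Proof.* We use the matrix models of [13]. An overall scaling of $M$ does not affect the quantities in question. All estimates are uniform for $j\le tN$, with $t<1$ fixed.

**CG.** Bidiagonalization starting from $b$ turns $Y$ into a lower bidiagonal matrix $L$. Its diagonal entries $a_j$, $0\le j<N$, and subdiagonal entries $c_j$, $1\le j<N$, are independent $\chi_{\beta(N-j)}$ variables. Let $y$ be the first column of $L^{-1}$. Since $L^T$ preserves the span of the first $k$ coordinates,
$$
\|r_k\|_{w^{-1}}^2=\sum_{j\ge k}y_j^2,\qquad y_j^2=a_0^{-2}\prod_{l=1}^j\frac{c_l^2}{a_l^2}.
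$$
The variables $\log(c_l^2/a_l^2)$ are independent and centered. They have variance $4/(\beta(N-l))+O(N^{-2})$ and fourth moment $O(N^{-2})$. The invariance principle gives
$$
\beta Ny_{\lfloor tN\rfloor}^2\Rightarrow e^{2B(\phi(t))/\sqrt\beta},\qquad
\beta\sum_{j<tN}y_j^2\Rightarrow\int_0^{\phi(t)}e^{2B(u)/\sqrt\beta-u}\,du .
$$

It remains to control the tail. The trailing block of $L$ is the same model in a smaller dimension. The squared distance from one row of a square Gaussian matrix to the span of the others is, in this normalization, a $\chi^2_\beta$ variable. Hence $\sum_{j\ge k}y_j^2$ has the law of $a_k^2y_k^2/\chi^2_\beta$, with an independent denominator. For $k=\lfloor tN\rfloor$, the numerator converges in law to $e^{2B(\phi(t))/\sqrt\beta-\phi(t)}$, which tends to zero as $t\uparrow1$. The limit $\mathcal E(\phi(t))$ follows.

**MINRES.** The Lanczos matrix has independent diagonal entries $a_j\sim\mathcal N(0,2)$ and off-diagonal entries $c_j\sim\chi_{\beta(N-j)}$. The values $p_j$ of its orthonormal polynomials at $0$ satisfy
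$$
c_{j+1}p_{j+1}+a_jp_j+c_jp_{j-1}=0,\qquad p_0=1,\quad p_{-1}=0,\qquad
\|r_k\|_{\ell^2}^{-2}=\sum_{j\le k}p_j^2 .
$$
Put $d_j=\sqrt{\beta(N-j)}$, $e_j=a_j/d_j$ and $\xi_j=\log(c_{j+1}/\sqrt{d_jd_{j+1}})$. Then
$$
V_j:=\frac1{\sqrt{d_0}}\begin{pmatrix}\sqrt{d_j}\,p_j\\c_jp_{j-1}/\sqrt{d_j}\end{pmatrix}
\quad\text{satisfies}\quad
V_{j+1}=\begin{pmatrix}e^{-\xi_j}&0\\0&e^{\xi_j}\end{pmatrix}\begin{pmatrix}-e_j&-1\\1&0\end{pmatrix}V_j .
$$
The variables $e_j,\xi_j$ are independent, with $m$th absolute moments $O(N^{-m/2})$. We have $\mathbb Ee_j^2=2d_j^{-2}$ and $\mathbb E\xi_j^2=\frac12d_j^{-2}+O(N^{-2})$. Also $\mathbb E\xi_j=O(N^{-1})$ and $\mathbb E(\xi_{j+1}-\xi_j)=O(N^{-2})$.

Let $\psi_j$ be the argument of $V_j$. Up to a bounded multiple of $e_j\xi_j$ and cubic terms, the increment of $\log|V_j|^2$ is
$$
e_j\sin2\psi_j+2\xi_j\cos2\psi_j+e_j^2\big(\cos^2\psi_j-\tfrac12\sin^22\psi_j\big)+2\xi_j^2\sin^22\psi_j .
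$$
Up to $O(N^{-3/2})$, its conditional variance is $2d_j^{-2}$ and its conditional mean is
$$
d_j^{-2}+(d_j^{-2}+2\mathbb E\xi_j)\cos2\psi_j .
$$
Since $\psi_{j+1}=\psi_j+\pi/2+O(|e_j|+|\xi_j|)$, the cosine terms cancel in consecutive pairs, with total error $O(N^{-1/2})$ in mean. The martingale invariance principle gives
$$
\log|V_{\lfloor tN\rfloor}|^2\Rightarrow\sqrt{2/\beta}\,B(\phi(t))+\phi(t)/\beta .
$$
Finally, $p_j^2+p_{j-1}^2=(1+o(1))(1-j/N)^{-1/2}|V_j|^2$, uniformly in probability. Summing and substituting $u=\phi(j/N)$ gives $N^{-1}\sum_{j\le tN}p_j^2\Rightarrow1/\mathcal F(\phi(t))$. ∎

### 3.5 Proof of the main results

*Proof of Theorems 1.1 and 1.2.* Suppose first that $\rho_0=0$, and fix $t\in(0,1)$. By Lemma 3.3, every subsequence has a further subsequence along which Condition 2.2(a) holds almost surely. Lemma 2.3 then gives a polynomial of degree $tn+o(n)$ with
$$
\max_i|P(\lambda_i)/P(0)|\le e^{-nG_t(0)+o(n)} .
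$$
By Lemma 2.1, $G_t(0)>0$. In either model, the relative residual after $tN+o(N)$ steps is therefore exponentially small. Since $t$ is arbitrary, this proves part 1 of both theorems.

Now suppose $\rho_0>0$. Lemmas 3.3 and 3.4 and the independence of the $\gamma_i$ give $\Xi_n\Rightarrow\Xi$. The law of $\Xi$ does not depend on $\nu$ or $\sigma$. In the definite model, Lemma 3.2 also gives, for tight $R$,
$$
\mathbb E\big[\Xi_n(\{|x|>R\})\mid H\big]=\sum_{|x_i|>R}x_i^{-2}\le\frac{2\pi}{R}U_R(0)\le\frac CR .
$$
So in that model $\mathcal C_0\Rightarrow\Xi(\mathbb R)\in(0,\infty)$, jointly with $\Xi_n$.

Consider the least admissible integers $R$ in (b), and in (c) for each rational $\vartheta$. They form a countable family of tight random variables. Pass to a subsequence and use Skorokhod's representation. We may then assume that Condition 2.2 holds almost surely, as does the convergence of $\mathcal C_0$ in the definite model. By Theorem 2.4,
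$$
\mathcal C_k\to\Lambda_\Xi(\theta(t))\quad\text{when }k/n\to t\in(0,t_*)\text{ and }\Lambda_\Xi\text{ is continuous at }\theta(t). \tag{3.7}
$$

Write $\Lambda^\circ=\Lambda_\Xi/\Xi(\mathbb R)$ in the definite model and $\Lambda^\circ=\Lambda_\Xi$ in the indefinite model. This random function is monotone, so it is almost surely continuous at each $\vartheta$ outside a deterministic countable set. Take $A=0$, and compare (2.1) and (3.7) with Lemma 3.5, using $\|g\|^2/N\to1$. On a dense set of $\vartheta\in(0,1)$, the finite-dimensional laws of $\Lambda^\circ(\vartheta)$ are those of
$$
\mathcal E(-2\log(1-\vartheta))\qquad\text{or}\qquad\mathcal F(-2\log(1-\vartheta)),
$$
according to the model. By monotonicity, $\Lambda^\circ$ is almost surely continuous on $(0,1)$ and has this law as a process.

The law of $\Lambda^\circ$ is the same for every $\nu$ and $\sigma$. Thus (2.1) and (3.7) give the stated process limits in general. The convergence is locally uniform because the functions are monotone and their limit is continuous. That limit is strictly decreasing and crosses the level $\epsilon^2$ inside $(0,t_*)$, so the halting times converge as well. ∎

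*Proof of Corollary 1.3.* Since $\tau_\epsilon^{\rm CG}/N\le1$, Theorem 1.1 implies convergence of moments. Every symmetric probability measure on $[-1,1]$ arises from some sequence $A_N$. The lower limit of the left side is therefore at least the supremum on the right, which is positive because $\nu=\delta_0$ is admissible.

Conversely, choose nearly maximizing matrices along a subsequence that attains the upper limit. Pass to a further subsequence on which their symmetrized singular value distributions converge to some $\nu$. By Theorem 1.1, this $\nu$ satisfies (1.1), and its value on the right equals the upper limit. That value is less than $1$ because $\phi^{-1}<t_*\le1$. ∎
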